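# Halo: Tensor Ring Decomposition Beyond the Short-Side Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor ring decomposition asks for $r\times r$ matrices $A_a,B_b,C_c$, with $a,b,c\in[d]$, given the traces $\operatorname{tr}(A_aB_bC_c)$. Existing polynomial-time guarantees need the matrices to span their ambient space, so they require $d\gtrsim r^2$. We introduce **Halo**, a polynomial-time algorithm that decomposes Gaussian tensor rings whenever $d\ge r^{4/3+\varepsilon}$. It handles both independent and shared symmetric cores, tolerates inverse-polynomial adversarial noise, and reaches any accuracy on exact input. A planar network of copies of the input first produces a representation whose short side carries all $r^2$ singular channels. An iteration built from Newton–Schulz steps then converges quadratically to a rotated matrix multiplication tensor. The cores are read off from this tensor and refined by least squares. As a consequence, random quadratic generators with $d$ outputs and latent dimension up to $d^{3/4-\varepsilon}$ are learnable from three moments.

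## 1 Introduction

Tensor rings store a tensor as traces of products of small matrices, called cores (Zhao et al., 2016). At order three,
$$
T_{abc}=\operatorname{tr}(A_aB_bC_c),\qquad a,b,c\in[d],\qquad A_a,B_b,C_c\in\mathbb R^{r\times r}.
$$
Diagonal cores give CP decomposition. Shared symmetric cores give the third cumulant of a quadratic transformation of a Gaussian. Chen, Li, Li and Zhang (2023) asked when this problem can be solved efficiently, and solved smoothed symmetric instances with $r=\widetilde O(\sqrt d)$. Their argument needs the cores to span all symmetric matrices. This leaves the overcomplete case: **can a tensor ring be decomposed in polynomial time when $d$ is polynomially smaller than $r^2$?**

The obstacle is a short side. Each $d\times d^2$ unfolding of $T$ factors through the $r^2$-dimensional space of matrices, but has at most $d$ singular channels. It therefore shows a vanishing fraction of that space.

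In their study of Muon, Chang et al. (2026) treat the matrix representation of an array as a design choice. Reshaping preserves the Frobenius norm while changing the spectrum and the polar map, and the short side limits the available channels. In this spirit, we bound errors in reshapings where their spectrum is flat. Two other steps have parallels in their work: we move to a representation whose short side exceeds $r^2$, and we combine Newton–Schulz steps in three representations of one tensor.

The paper makes three contributions. *(i)* **Completion.** A planar contraction of $T$ estimates traces of six cores, with vanishing relative error in operator norm, once $d\ge r^{4/3+\varepsilon}$. *(ii)* **Dimension-free purification.** A fixed polynomial iteration corrects any small operator-norm perturbation of a rotated matrix multiplication tensor, without knowing the rotation. *(iii)* **Recovery.** For random cores, the tractable rank rises from $d^{1/2}$ to $d^{3/4-\varepsilon}$. To our knowledge this is the first polynomial-time guarantee for polynomially overcomplete rings of order three.

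## 2 A Longer Short Side for Tensor Rings

### 2.1 Cores, Gauges, and Blocks

Let $\mathbb M=\mathbb R^{r\times r}$ with the Frobenius inner product, and let $\|\cdot\|$ denote the operator norm. On $\mathbb M$, let $\tau$ be transposition and $|B\rangle\langle B'|$ the operator $x\mapsto\langle B',x\rangle B$.

For an order-three tensor $t$, write $t_{(v)}$ for the unfolding with leg $v$ as rows. For a triple of linear maps $P=(P_1,P_2,P_3)$, the tensor $P\cdot t$ applies $P_v$ to leg $v$. Set
$$
\|t\|_\triangle=r^{-1/2}\max_v\|t_{(v)}\|.
$$
The matrix multiplication tensor $m(a,b,c)=\operatorname{tr}(abc)$ satisfies $m_{(v)}m_{(v)}^*=rI$.

A *gauge* is a map $(A,B,C)\mapsto(XAY^{-1},YBZ^{-1},ZCX^{-1})$. It leaves $T$ unchanged, so recovery is possible only up to a gauge.

**Assumption 2.1.** The cores follow one of two models.

- **(G)** All entries of all $A_a,B_b,C_c$ are independent $\mathcal N(0,1)$.
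- **(S)** $A_a=B_a=C_a=Q_a=(G_a+G_a^\top)/\sqrt2$, where the $G_a$ have independent $\mathcal N(0,1)$ entries.

Fix $\varepsilon\in(0,1/3]$ and take
$$
d\ge r^{4/3+2\varepsilon},\qquad n=\lceil r^{4/3+\varepsilon}\rceil,\qquad \theta=r^{-\varepsilon/2},\qquad L=\lceil2/\varepsilon\rceil .
$$
Constants in $O(\cdot)$ may depend on $\varepsilon$. Exponents written $C$ are absolute and may change between uses. "With high probability" (whp) means with probability $1-o(1)$ as $r\to\infty$. Running time counts real arithmetic operations, with standard matrix factorizations at polynomial cost.

A *block* is a set of $n$ indices. We use $O(1)$ disjoint blocks, so their cores are independent in both models. A block of $B$'s and a block of $C$'s define $K:\mathbb M\to\mathbb R^{n^2}$ by
$$
(Kx)_{bc}=\frac{\langle x,B_bC_c\rangle}{n\sqrt r},\qquad\text{so that}\qquad KA_a^\top=\frac{T_{a\cdot\cdot}}{n\sqrt r}. \tag{1}
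$$
Let $\widehat K$ be the same map built from estimated cores. The *update* of $A$ sets $\widehat A_a^\top=\widehat K^+T_{a\cdot\cdot}/(n\sqrt r)$ for all $a$. A *sweep* updates $A$, $B$ and $C$ in turn. Updates commute with gauges whenever $\widehat K$ is injective.

### 2.2 The Hexagonal Network

Triangulate a disk with vertices $w_{j,i}$, where $0\le j\le L$ and $i\in\mathbb Z_6$. Each ring $j$ is a hexagon, and ring $0$ is the boundary. For $j\ge1$, join $w_{j,i}$ to $w_{j-1,i}$ and $w_{j-1,i+1}$. Add three chords between $w_{L,0},w_{L,2},w_{L,4}$.

Colour $w_{j,i}$ by $i-j\bmod3$, so that each triangle has all three colours. Edges coloured $12$, $23$, $31$ have types $A$, $B$, $C$. Give each edge its own block. On each triangle place a copy of $T$, restricted to the blocks of its edges. Sum over the $18L+3$ interior edges and divide by $n^{18L+6}r^{6L+3/2}$.

The boundary reads $BC\,AB\,CA$. Grouping it in these pairs gives a tensor $\mathcal T\in(\mathbb R^{n^2})^{\otimes3}$. Let $K_1,K_2,K_3$ be the maps (1) of the three pairs.

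We also need two polynomial maps on $\mathbb M^{\otimes3}$. The Newton–Schulz step $\mathrm{NS}_v$ applies $\frac32I-\frac1{2r}t_{(v)}t_{(v)}^*$ to leg $v$ of $t$. For the second map, take the octahedron with antipodal vertices $v,v'$ for $v=1,2,3$, and delete the face $123$. Place $t$ on the other seven faces, with leg $v$ opposite the vertex $v$ or $v'$. Contracting shared edges and dividing by $r^3$ gives $\mathrm{Oct}(t)$. Put
$$
\Psi=\mathrm{NS}_3\circ\mathrm{NS}_2\circ\mathrm{NS}_1\circ\mathrm{Oct}.
$$

**Algorithm 1 (Halo: hexagonal amplification and local refinement).**

1. Form $\mathcal T$. Let $(\Lambda_v,U_v)$ be the top $r^2$ eigenpairs of $\mathcal T_{(v)}\mathcal T_{(v)}^*/r$, and set $P_v=\Lambda_v^{-1/2}U_v^*$.
2. Apply $\Psi$ to $P\cdot\mathcal T$ a constant number of times.
3. Extract matrix units and initial cores (Lemmas E.1 and E.2).
4. Run $O(1)$ sweeps, using fresh blocks for every update.
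5. Run $O(\log(1/\eta))$ sweeps on three fixed blocks, where $\eta$ bounds the input noise.
6. In model (S), make the gauge orthogonal.

## 3 Geometry and Recovery of the Completed Tensor

### 3.1 Completion in Operator Norm

The entries of $(K_1,K_2,K_3)\cdot m$ are rescaled traces of six cores. Each $K_v$ is injective and well conditioned (Appendix B), so this tensor carries all $r^2$ channels. The network approximates it.

**Theorem 3.1.** Under Assumption 2.1, whp
$$
\|\mathcal T-(K_1,K_2,K_3)\cdot m\|_\triangle\le\theta .
$$
The proof is in Appendix C.

**Remark 3.1.** Sampling error on an edge costs a factor $r/\sqrt n$, and each index loop that it breaks gains a factor $1/r$. A long tube has about three edges per loop. The product $(r/\sqrt n)^3/r$ is small when $n\gg r^{4/3}$.

### 3.2 Purification in Three Representations

The error $\theta$ is too large for an algebraic decomposition, which loses polynomial factors. The next result reduces it.

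**Theorem 3.2.** There is an absolute constant $c_0$ with the following property. If $O$ is a triple of orthogonal operators and $\|t-O\cdot m\|_\triangle\le\alpha\le1$, then some orthogonal triple $O'$ satisfies
$$
\max_v\|O'_v-O_v\|\le c_0\alpha,\qquad\|\Psi(t)-O'\cdot m\|_\triangle\le c_0\alpha^2 .
$$
The proof is in Appendix D.

### 3.3 Overcomplete Recovery

**Theorem 3.3.** For each $\varepsilon\in(0,1/3]$ there is $C_\varepsilon$ such that the following holds under Assumption 2.1. Let $d\ge r^{4/3+2\varepsilon}$ and $0<\eta\le r^{-C_\varepsilon}$. Suppose Algorithm 1 receives $r$, $\eta$, and a tensor within $\eta$ of $T$ in every entry. The noise may depend on the cores.

The algorithm takes $O(d^C\log(1/\eta))$ operations. Whp there is a gauge, with all singular values of $X,Y,Z$ in $[1/2,2]$, under which every output core has Frobenius error at most $d^C\eta$. In model (S), $X=Y=Z$ is orthogonal.

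**Remark 3.2.** On exact input, $\eta$ can be chosen arbitrarily small. The second-order traces $\operatorname{tr}(Q_aQ_b)$, which Chen et al. (2023) also receive, are not needed.

**Corollary 3.4.** In model (S) with $d\ge r^{4/3+2\varepsilon}$, let $y=(x^\top Q_ax)_{a\le d}$ for a hidden $x\sim\mathcal N(0,I_r)$. Whp, all $Q_a$ can be recovered to Frobenius error $\delta$, up to one orthogonal conjugation, with $\operatorname{poly}_\varepsilon(d,1/\delta)$ samples and time.

Both statements are proved in Appendix E.

## 4 Discussion

For random cores, the spanning condition $d\gtrsim r^2$ is a limitation of the native unfoldings and not of efficient recovery. Pairs of cores span the whole matrix space, and planar contraction exposes the multiplication law on that space. Our condition can be written as $r^2\le d^{3/2-\Omega(\varepsilon)}$. This is the exponent known for random CP decomposition, with the dimension of the matrix algebra in place of the number of components.

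## 5 Limitations

The cores are Gaussian. Chen et al. (2023) allow small perturbations of arbitrary cores when $d\gtrsim r^2$, and we do not extend that smoothed guarantee. Counting parameters only forces $d\gtrsim r$, and we prove neither an algorithm nor hardness between $r$ and $r^{4/3}$. The results are asymptotic, the polynomial running time is large, and we report no experiments.

# Appendix

## A Related Work

▶ **Tensor rings.** The sum-of-squares algorithm of Chen et al. (2023) and the algebraic algorithm of Chen, Chen and Zhang (2025) use mode sizes of order $r^2$. Average-case reconstruction of algebraic branching programs has a similar quadratic requirement (Kayal et al., 2019). Chen, Li and Lu (2020) analyze alternating least squares under overparameterization. Long rings can be made complete by merging adjacent modes, but this is unavailable at order three.

▶ **Overcomplete CP decomposition.** Random tensors with nearly $d^{3/2}$ components can be decomposed efficiently (Ma et al., 2016; Ding et al., 2022), and low-degree methods fail beyond this exponent (Wein, 2023). Contracting copies of the input is an established technique (Hopkins et al., 2016; Moitra and Wein, 2019), and Ding et al. also lift order three to order six. Those decomposition algorithms isolate finitely many components. A tensor ring has a continuous gauge group and no distinguished components.

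▶ **Triangulations and stability.** The fact that a triangulated disk of matrix multiplication tensors evaluates to a boundary trace comes from lattice field theory (Fukuma et al., 1994). Theorem 3.2 is in the spirit of tensor renormalization (Levin and Nave, 2007) and error reduction for approximate algebras (Kitaev, 2024). Using fresh data in alternating minimization follows Jain et al. (2013).

▶ **Matrix analysis.** We use the iterated noncommutative Khintchine inequality (Haagerup and Pisier, 1993; Bandeira et al., 2025). For independent standard Gaussian vectors $g^1,\dots,g^h$, with all dimensions at most $D$,
$$
\mathbb E\Big\|\sum g^1_{i_1}\cdots g^h_{i_h}W_{i_1\dots i_h}\Big\|\le c_h(\log 2D)^{h/2}\max\|W^{\rm flat}\|. \tag{2}
$$
The maximum ranges over the $2^h$ flattenings that append each index $i_j$ to the rows or to the columns. For $h=1$, symmetrization gives, for i.i.d. matrices $Y_b$,
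$$
\mathbb E\Big\|\frac1n\sum_{b\le n}(Y_b-\mathbb EY_b)\Big\|=O\Big(\sqrt{\log(2D)/n}\Big)\,\big(\mathbb E\|Y_1\|^2\big)^{1/2}. \tag{3}
$$

## B Block Covariances in Two Representations

For a block, put $\Sigma=\frac1n\sum_b|B_b\rangle\langle B_b|$. Its mean $\Omega$ is $I$ in model (G) and $I+\tau$ in model (S). Let $\Pi$ be the orthogonal projection of $\mathbb M$ onto multiples of the identity matrix. Set $J=I$ in (G) and $J=I+\Pi$ in (S). Write $\mathsf L_H,\mathsf R_H$ for left and right multiplication by $H$.

Let $\mu(x\otimes y)=xy$, so that $\mu\mu^*=rI$. For operators on $\mathbb M$ define
$$
U\star V=\tfrac1r\,\mu(U\otimes V)\mu^*,\qquad (U\star V)_{ik,i'k'}=\tfrac1r\sum_{j,j'}U_{ij,i'j'}V_{jk,j'k'} .
$$
Up to the factor $1/r$, this is matrix multiplication after reshaping. If $K,K'$ are the maps (1) built from $(B,C)$ and $(B',C')$, then
$$
K^*K'=\Big(\tfrac1n\sum_b|B_b\rangle\langle B_b'|\Big)\star\Big(\tfrac1n\sum_c|C_c\rangle\langle C_c'|\Big). \tag{4}
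$$

**Lemma B.1.** The following hold, as do their mirror images with right multiplication.

- (a) $\|U\star V\|\le\|U\|\|V\|$ and $|B\rangle\langle B'|\star V=\mathsf L_BV\mathsf L_{B'}^*/r$.
- (b) $U\star I=\mathsf L_H$, where $\|H\|\le\|U\|$ and $\|H\|_F\le\|U\|_F/\sqrt r$.
- (c) $\|U\star\tau\|_F=\|U\|_F/r$.
- (d) $\Omega\star\Omega=J+O(1/r)$ and $J\star J=I+O(1/r)$.

*Proof.* Part (a) follows from the definition. In (b), $H_{ii'}=\frac1r\sum_jU_{ij,i'j}$; apply (a) and Cauchy–Schwarz. In (c), the entries of $U\star\tau$ are $U_{ik',i'k}/r$. For (d), use $I\star I=I$, $I\star\tau=\tau\star I=I/r$, $\tau\star\tau=\Pi$, and $\Pi\star V=V\star\Pi=V/r^2$. ∎

**Lemma B.2.** Take two disjoint blocks, and operators $U,U',V,V'$ of norm at most one that are independent of both. Whp:

- (i) $\|(U\Sigma_BU')\star(V\Sigma_CV')-(U\Omega U')\star(V\Omega V')\|\le\theta$.
- (ii) For either block and all $W$ simultaneously, both $W\star(\Sigma-I)$ and $(\Sigma-I)\star W$ have Frobenius norm at most $r^{\varepsilon/2}n^{-1/2}\|W\|_F$.
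- (iii) $\|\Sigma\|=O(r^2/n)$, and each core in the blocks has operator norm $O(\sqrt r)$.

In particular, $K^*K=J+O(\theta)$.

*Proof.* Part (iii) is the standard Gaussian norm bound, which also holds in every fixed moment. The Gaussian matrix $U(B_b)$ has covariance at most $2I$, so $\mathbb E\|U(B_b)\|^4=O(r^2)$.

Condition on $W=V\Sigma_CV'$. By Lemma B.1(a), $(U\Sigma_BU')\star W$ is an average of $n$ independent operators of root-mean-square norm $O(\|W\|)$. By (3), replacing $\Sigma_B$ by $\Omega$ has expected cost
$$
O\big(r^2n^{-3/2}\sqrt{\log r}\big)=o(\theta).
$$
Replacing $\Sigma_C$ next costs $O(\sqrt{\log r/n})$. Markov's inequality gives (i).

For (ii), regard $W\mapsto\Sigma\star W$ as an operator for the Frobenius norm. It averages the maps $W\mapsto\mathsf L_{B_b}W\mathsf L_{B_b}^*/r$, whose norms have second moment $O(1)$. Apply (3) and Markov's inequality, then Lemma B.1(c) with $1/r\le n^{-1/2}$. The other order is the same. ∎

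## C Proof of Theorem 3.1

**Step 1: Expansion.** Let $\Gamma$ be the plane graph with one vertex per triangle, one edge per interior edge, and six dangling legs. Its faces are the $\beta=6L$ interior vertices of the triangulation and the outer face $o$.

To evaluate $\mathcal T$, put $m$ on each vertex of $\Gamma$ and the block covariance $\Sigma_e$ on each edge. Put the cores divided by $\sqrt n$ on each leg, and multiply by $r^{-\beta-3/2}$.

Expand $\Sigma_e=I+\Xi_e$ in (G), and $\Sigma_e=I+\tau+\Xi_e$ in (S). In the term with $I$ on every edge, each interior vertex of the triangulation contributes a factor $r$, and the boundary contributes the trace of its six cores. This term equals $(K_1,K_2,K_3)\cdot m$.

There are $O(1)$ other terms. Fix one, and let $F$ be its set of edges carrying $\Xi_e$. In (S), also expand each remaining core as $(G+G^\top)/\sqrt2$. All random factors are now standard Gaussian, with some transpositions inserted.

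For an independent copy $g'$ of $g$,
$$
gg^\top-I=\mathbb E_{g'}[uv^\top+vu^\top],\qquad u,v=(g\pm g')/\sqrt2 ,
$$
and $u,v$ are independent. By Jensen's inequality we may replace each $\Xi_e$ by $\frac1n\sum_bu_bv_b^\top$, losing a constant factor in expected norm. The resulting chaos has the form (2), with one Gaussian vector for each of the $2|F|+6$ dangling half-edges of $\Gamma-F$.

**Step 2: Edge density.** View $F$ in the triangulation with its boundary contracted to $o$. Let $\rho$ be the sum, over connected components of $F$, of the number of vertices minus one. Deleting $F$ merges the corresponding faces of $\Gamma$, so $\Gamma-F$ has cycle rank $\beta-\rho$. We claim that
$$
|F|\le(3+3/L)\rho . \tag{5}
$$
Consider a component with $p+1$ vertices. If it avoids $o$, it is simple and planar, so it has at most $3p$ edges.

Suppose it contains $o$. Assign to each interior $w_{j,i}$ its edges to $w_{j-1,i}$, $w_{j-1,i+1}$ and $w_{j,i+1}$. This covers every interior edge except the chords, so the component has at most $3p$ non-chord edges. If it contains a chord, it meets every ring and $p\ge L$. This proves (5).

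**Step 3: Flattenings.** The transpositions make $\Gamma-F$ a possibly twisted ribbon graph, and matrix indices run along its faces. Call a face *open* if it contains a dangling half-edge, and *closed* otherwise. A closed face contributes a factor $r$. An open face contributes one Kronecker delta between each pair of cyclically consecutive half-edges. There are $2|F|+6$ such deltas.

By Euler's formula, a component of cycle rank $b$ has at most $b+1$ faces, with equality only on the sphere. Every component has an open face. So the number of closed faces is $\beta-\rho-k$ for some integer $k\ge0$. If $k=0$, each component is spherical and has exactly one open face.

Fix an unfolding of $\mathcal T$. Two consecutive legs are rows and four are columns. A flattening in (2) labels each dangling half-edge "row" or "column". Define two counts:

- $x$ is the number of deltas whose ends have different labels. It is even, because faces are cyclic.
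- $s$ is the number of edges of $F$ whose halves have different labels, plus the number of legs whose label differs from their side in the unfolding.

The coefficient tensor is a tensor product of deltas. A delta on $q$ values has norm $\sqrt q$ if its ends lie on the same side, and norm $1$ otherwise. Applying this to both matrix indices and block indices, the flattening has norm
$$
r^{-\beta-3/2}\,r^{\beta-\rho-k}\,r^{|F|+3-x/2}\,n^{-(|F|+s)/2}
=\sqrt r\;\underbrace{\Big(\frac r{\sqrt n}\Big)^{|F|}r^{-\rho}}_{\mathrm I}\;\underbrace{r^{1-k-x/2}\,n^{-s/2}}_{\mathrm{II}} .
$$

We have $\mathrm{II}\le1$. This is clear if $k\ge1$ or $x\ge2$. Otherwise each component of $\Gamma-F$ carries a single label. The outer cycle of $\Gamma$ gives two disjoint paths from row legs to column legs, and each path contributes to $s$. Thus $s\ge2$, and $n\ge r$ gives the claim.

For $F\ne\emptyset$,
$$
\mathrm I\overset{(\circ)}{\le}r^{\rho[(1/3-\varepsilon/2)(3+3/L)-1]}\overset{(\bullet)}{\le}r^{-\varepsilon}.
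$$
Step $(\circ)$ is (5). Step $(\bullet)$ follows from $L\ge2/\varepsilon$ and $\rho\ge1$.

**Step 4: Purely twisted terms.** It remains to treat $F=\emptyset$ with at least one edge carrying $\tau$. Here $\mathrm I=1$.

Contracting the boundary and merging parallel edges gives a simple triangulation of the sphere. Its dual is 3-connected, and $\Gamma$ is a subdivision of that dual. By Whitney's theorem (1932), all spherical embeddings of $\Gamma$ therefore have the same facial cycles. A leg can lie only in $o$ or in the face of the apex of its triangle. The six apexes are distinct, so only $o$ can contain two legs.

If $k=0$, the embedding is spherical and all legs lie in $o$. This is the original embedding, which has no twisted edge. Hence $k\ge1$.

If $k=1$ and $x=s=0$, there are at least two open faces. Euler's formula then forces a spherical embedding with exactly two, containing two and four legs. This is impossible. Hence $k+x/2+s/2\ge3/2$, and $\mathrm{II}\le r^{-1/2}$.

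By (2), the expected error in $\|\cdot\|_\triangle$ is at most $r^{-\varepsilon}(\log r)^{O(1)}$. Markov's inequality completes the proof. ∎

## D Proof of Theorem 3.2

The map $\Psi$ commutes with orthogonal triples, so assume $t=m+e$ with $\|e\|_\triangle\le\alpha$.

**Step 1: Multilinear bounds.** Put separate tensors $t_1,\dots,t_7$ on the octahedron. Starting from the edge $12$, add the faces in the order
$$
123',\quad12'3',\quad1'23',\quad1'2'3',\quad1'2'3,\quad12'3,\quad1'23 .
$$
Each face replaces one boundary edge by two, or two by one. It therefore acts as an unfolding, or its adjoint, tensored with an identity, and has norm at most $\sqrt r\|t_j\|_\triangle$. The other two unfoldings follow by symmetry. Thus
$$
\|\mathrm{Oct}(t_1,\dots,t_7)\|_\triangle\le\prod_j\|t_j\|_\triangle .
$$
The trilinear part of $\mathrm{NS}_v$ obeys the same type of bound. All four maps fix $m$. Hence, with an absolute constant,
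$$
\Psi(m+e)=m+\Psi'(m)e+O(\alpha^2).
$$

**Step 2: The Newton–Schulz derivatives.** Index the three legs by $(i_2,j_3)$, $(i_3,j_1)$, $(i_1,j_2)$, so that $m=\prod_v\delta_{i_vj_v}$. Let $\pi_v$ be the orthogonal projection onto tensors with a factor $\delta_{i_vj_v}$. Let $\dagger$ swap $i_v$ with $j_v$ for all $v$, and set $S=(I+\dagger)/2$. The projections $\pi_1,\pi_2,\pi_3,S$ commute.

The range of $\pi_v$ consists of the tensors $D\cdot_vm$, where an operator $D$ acts on leg $v$. In coordinates,
$$
\pi_ve=\big(e_{(v)}m_{(v)}^*/r\big)\cdot_vm,\qquad(D\cdot_vm)^\dagger=D^*\cdot_vm .
$$
It follows that $\mathrm{NS}_v'(m)=I-\pi_vS$.

**Step 3: The full derivative.** The tensor $\mathrm{Oct}'(m)e$ has seven terms, each with $e$ on one face. That face misses some outer vertex $v$. All faces at $v$ then carry $m$, so the term has a factor $\delta_{i_vj_v}$. It equals $D\cdot_vm$, and Step 1 gives $\|D\|\le\alpha$.

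The product $\prod_w(I-\pi_wS)$ kills the $\dagger$-symmetric part of this term and fixes its antisymmetric part. The result is $\frac12(D-D^*)\cdot_vm$. Summing the seven terms,
$$
\Psi'(m)e=\sum_vW_v\cdot_vm,\qquad W_v^*=-W_v,\qquad\|W_v\|\le7\alpha .
$$
Take $O'_v=\exp W_v$. Then $O'\cdot m=m+\Psi'(m)e+O(\alpha^2)$, which proves the theorem. ∎

## E Proofs of Theorem 3.3 and Corollary 3.4

**Lemma E.1 (Matrix units).** Suppose $\|t-O\cdot m\|_\triangle\le\alpha\le r^{-C}$ for an orthogonal triple $O$. In polynomial time one can find, whp, a triple $\widehat O$ within $r^C\alpha$ of $O$ composed with an orthogonal gauge.

*Proof.* First let $\alpha=0$, and work in coordinates where $t=m$. Contract the first leg with a standard Gaussian $x$. The resulting slice acts on the third leg as $c\mapsto cx$, up to transposition. Its top singular space is $\{wu^\top:w\in\mathbb R^r\}$, where $u$ is the top left singular vector of $x$. Take any unit vector $c_0=wu^\top$ in it.

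The slice $t(\cdot,\cdot,c_0)$ is the form $\langle a^\top u,bw\rangle$, a partial isometry of rank $r$. An SVD gives pairs
$$
a_j=ue_j^\top,\qquad b_j=e_jw^\top
$$
for some orthonormal basis $(e_j)$. In the same way, the slice at $a_1$ gives $b_k'=e_1f_k^\top$ and $c_k'=f_ku^\top$. The slice at $b_1$ gives $c_i''=wg_i^\top$ and $a_i''=g_ie_1^\top$. Then
$$
t(\cdot,b_j,c_i'')=g_ie_j^\top,\qquad t(a_j,\cdot,c_k')=e_jf_k^\top,\qquad t(a_i'',b_k',\cdot)=f_kg_i^\top .
$$
These are the columns of the required $\widehat O_1,\widehat O_2,\widehat O_3$.

For stability we need a gap in the first slice. Given the other singular values of $x$, the largest has density proportional to $e^{-\sigma^2/2}\prod_{j\ge2}(\sigma^2-\sigma_j^2)$ on $\sigma>\sigma_2$. The product is increasing. When $\sigma_2\le3\sqrt r$, the exponential varies by a bounded factor on $[\sigma_2,\sigma_2+1/r]$. Hence the gap exceeds $r^{-2}$ whp.

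For $\alpha>0$, the computed $c_0$ is therefore within $r^C\alpha$ of a valid exact choice. The later slices have gap one, so their computed singular pairs are also within $r^C\alpha$ of valid exact choices. ∎

A *decoder* is a triple $(M_A,M_B,M_C)$ of operators on $\mathbb M$ that depends only on the blocks used so far. Its estimates are $M_A(A_a)$, $M_B(B_b)$ and $M_C(C_c)$.

**Lemma E.2 (Initialization).** Whp there is a decoder whose three operators are $I+O(\theta)$ and which has the following property. For each fixed $p$, if $\eta$ is a sufficiently small inverse power of $r$, Steps 1–3 compute an orthogonal gauge of its estimates to accuracy $r^{-p}$ on all blocks.

*Proof.* We define the decoder from noiseless data. By Theorem 3.1 and Lemmas B.1 and B.2,
$$
\tfrac1r\mathcal T_{(1)}\mathcal T_{(1)}^*
=K_1\tau\big((K_2^*K_2)\star(K_3^*K_3)\big)\tau K_1^*+O(\theta)
=K_1K_1^*+O(\theta).
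$$
This matrix has $r^2$ eigenvalues in $[1/2,3]$, and the rest are $O(\theta)$. The same holds for the other legs. Hence $\|P_v\|\le2$ and $(P_vK_v)(P_vK_v)^*=I+O(\theta)$. Each $P_vK_v$ is thus within $O(\theta)$ of an orthogonal operator, and $P\cdot\mathcal T$ is within $O(\theta)$ of the corresponding rotation of $m$.

By Theorem 3.2, iteration of $\Psi$ converges quadratically to some $O^\infty\cdot m$, with
$$
D_v:=(O_v^\infty)^*P_vK_v=I+O(\theta).
$$
Set $M_A=\tau D_1\tau$, $M_C=\tau D_2\tau$ and $M_B=\tau D_3\tau$.

Noise changes $\mathcal T$ by $r^{O(1)}\eta$. By the spectral gap, it changes each $P_v$ by $r^{O(1)}\eta$ up to a left orthogonal factor, and $\Psi$ commutes with such factors. A constant number of iterations followed by Lemma E.1 therefore gives $O^\infty$, up to those factors and an orthogonal gauge, to any fixed inverse-polynomial accuracy.

The vectors $K_1A_a^\top$, $K_2C_c^\top$ and $K_3B_b^\top$ are observed by (1). Applying $\widehat O_v^*P_v$ and transposing gives the estimates. An orthogonal gauge of $(A^\top,C^\top,B^\top)$ is also one of $(A,B,C)$. ∎

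Put $\kappa=\theta^{1/3}$ and
$$
\nu(E)=\inf_{E=E'+E''}\big(\|E'\|+\kappa\|E''\|_F\big).
$$
Then $\|E\|\le\nu(E)/\kappa$ and $\|E\|_F\le r\nu(E)$. Also $\nu(UEV)\le\|U\|\,\nu(E)\,\|V\|$.

**Lemma E.3 (Fresh blocks).** Suppose that, up to a gauge, $M_B=I+E_B$ and $M_C=I+E_C$, with $\nu(E_B),\nu(E_C)\le\delta=O(\theta)$. Update $A$ from noiseless data on fresh blocks. Whp, after a gauge change of size $O(\delta)$, the new decoder has $\nu(M_A-I)=O(\kappa\delta)$. Each of $\nu(E_B),\nu(E_C)$ grows by at most a constant factor.

*Proof.* The new operator is $\tau\widehat K^+K\tau$. Put $\omega=\delta/\kappa$. Expand by (4) and apply Lemma B.2(i) to each term. This gives $\widehat K^*\widehat K=J+O(\theta+\omega)$ and
$$
\begin{aligned}
I-\widehat K^+K
&=(\widehat K^*\widehat K)^{-1}\widehat K^*(\widehat K-K)\\
&=J^{-1}\big[(\Omega E_B^*)\star\Omega+\Omega\star(\Omega E_C^*)\big]+O(\theta\omega+\omega^2)\\
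&\overset{(\circ)}{=}\mathsf L_H+\mathsf R_{H'}+W+O(\theta\omega+\omega^2),
\end{aligned}
$$
where $\|H\|=O(\nu(E_B))$, $\|H'\|=O(\nu(E_C))$ and $\|W\|_F=O(\delta)$. Step $(\circ)$ uses Lemma B.1(b,c), the bound $\kappa\ge r^{-1/2}$, and $\operatorname{rank}(J^{-1}-I)\le1$.

The last two terms have $\nu$-norm $O(\kappa\delta+\theta\delta/\kappa+\delta^2/\kappa^2)=O(\kappa\delta)$. Moreover,
$$
I-\mathsf L_H-\mathsf R_{H'}=\mathsf L_{I-H}\mathsf R_{I-H'}+O(\delta^2).
$$
Absorb the first factor into the gauge matrix shared by $A$ and $B$, and the second into the one shared by $A$ and $C$. This multiplies $M_B$ by $I+O(\|H\|)$ and $M_C$ by $I+O(\|H'\|)$. ∎

**Lemma E.4 (Fixed blocks).** Fix one block for each family, and measure errors by their root-mean-square (RMS) Frobenius norm on these blocks. Whp the following holds simultaneously for all estimates with errors $\delta_B,\delta_C\le\delta\le r^{-C}$. After an update of $A$ from noisy data and a gauge change of size $O(\delta)$,
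$$
\delta_A=O(\theta\delta)+r^C\eta ,
$$
and each of $\delta_B,\delta_C$ grows by at most a constant factor.

*Proof.* Work on the event of Lemma B.2. Write $\widehat B_b=B_b+\Delta_b$ and $U=\frac1n\sum_b|B_b\rangle\langle\Delta_b|$, and define $U'$ in the same way for $C$. By (4),
$$
\widehat A_a^\top=A_a^\top-(K^*K)^{-1}\big(U\star\Sigma_C+\Sigma_B\star U'\big)A_a^\top+O\big(r^C(\delta^2+\eta)\big).
$$
We have $\|U\|_F\le\|\Sigma_B\|^{1/2}\delta_B=O(r\delta/\sqrt n)$. Also $U\star I=\mathsf L_H$, where
$$
H=\frac1{nr}\sum_bB_b\Delta_b^\top,\qquad\|H\|_F=O(\delta_B/\sqrt r).
$$
Multiplying any core in the blocks by $H$ therefore gives Frobenius norm $O(\delta_B)$.

Now use Lemma B.2(ii), the estimate $(K^*K)^{-1}=J^{-1}+O(\theta)$, and $\|\Pi\mathsf L_H\|_F=O(\delta/r)$. They give
$$
(K^*K)^{-1}(U\star\Sigma_C)=(I+O(\theta))\mathsf L_H+W,\qquad\|W\|_F=O(r^{1+\varepsilon/2}\delta/n).
$$
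The RMS norm of $W(A_a^\top)$ is at most
$$
\|\Sigma_A\|^{1/2}\|W\|_F=O(r^{2+\varepsilon/2}n^{-3/2}\delta)=O(\theta\delta).
$$
The term with $U'$ is handled in the same way. Thus $\widehat A_a^\top=(I-H)A_a^\top(I-H')$ up to the stated error. Absorbing the two factors into the gauge changes $\delta_B$ by $O(\delta_B)$ and $\delta_C$ by $O(\delta_C)$. ∎

### Proof of Theorem 3.3

Start from the decoder of Lemma E.2. By Lemma E.3 and its cyclic versions, a sweep multiplies the largest $\nu$-error by $O(\kappa)$. After $O(1)$ sweeps, the estimates lie well inside the range of Lemma E.4.

Each of these updates solves a well-conditioned least-squares problem. A discrepancy $\xi$ between the actual estimates and those of the noiseless decoder therefore becomes at most $r^C(\xi+\eta)$. Choose $p$, and then $C_\varepsilon$, large enough that the actual estimates also enter the range of Lemma E.4.

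Each further sweep maps $\delta$ to $O(\theta\delta)+r^C\eta$. So $O(\log(1/\eta))$ sweeps reach error $r^C\eta$ on the fixed blocks. One more sweep gives error $d^C\eta$ on all cores. The gauge changes have total size $o(1)$, so the gauge stays close to orthogonal. Only $O(1)$ blocks and $O(1)$ high-probability events were used. The network can be contracted one ring at a time with at most twelve open indices, which gives the running time.

It remains to fix the gauge in model (S). Whp the eigenvalues of $Q_1$ are at distance at least $r^{-C}$ from zero and from each other, by the Wegner and Minami estimates (Aizenman et al., 2017). Work in the eigenbasis of $Q_1$. The first column of $Q_2$ is Gaussian in this basis, so whp its entries have magnitude at least $r^{-2}$. Up to the recovery error,
$$
\widehat A_1\widehat B_1\widehat C_1=XQ_1^3X^{-1},\qquad\widehat B_1\widehat C_1\widehat A_1=YQ_1^3Y^{-1}.
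$$
Diagonalize both products, with unit eigenvectors ordered by eigenvalue. This reveals $Q_1$ and makes $X$ and $Y$ diagonal. Then $\widehat A_1=XY^{-1}Q_1$ reveals $XY^{-1}$, so we can form $R_a=XQ_aX^{-1}$ for all $a$. Finally,
$$
(R_2)_{i1}/(R_2)_{1i}=X_{ii}^2/X_{11}^2
$$
determines $X$ up to a scalar and signs. Conjugating it away leaves an orthogonal gauge. The separations above make each step stable up to a factor $d^C$. ∎

### Proof of Corollary 3.4

The third joint cumulant of $(y_a,y_b,y_c)$ is $8\operatorname{tr}(Q_aQ_bQ_c)$, as in the reduction of Chen et al. (2023). Whp the sixth moments of the coordinates are at most $d^C$. By Chebyshev's inequality and a union bound, $\operatorname{poly}(d,1/\eta)$ samples estimate all these traces within $\eta$, whp. Apply Theorem 3.3 with $\eta=\min(r^{-C_\varepsilon},\delta d^{-C})$. ∎
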